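# Sharp Logarithmic Limits on Convex Hulls of Ellipsoids for Safe Control of Linear Systems under a Fixed Contraction Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a safety controller can gain by replacing one ellipsoid and one linear gain with a convex hull of $k$ ellipsoids and nonlinear feedback. The plant is linear with $n$ states, unconstrained inputs, Gaussian noise and a symmetric convex admissible set. When the single ellipsoid is allowed a fixed slack in the contraction rate, it is shown that, for every plant, the hull improves the $n$th root of the safe volume by a factor $O(\sqrt{\log(2+k/n)})$. At any risk level up to $1/4$, it improves the tolerated noise level by a factor $O(\sqrt{\log 2k})$. The first order is attained for $k\le 2^n$, and the second for each fixed risk level in a suitable dimension. Next, certificates that steer each ellipsoid into the next one of a cycle by a linear gain are examined. For additive noise they improve the noise tolerance by at most an absolute constant, whatever the length of the cycle and without any slack. Finally, under a fixed slack, one linear gain with a non-ellipsoidal safe set is shown to match every nonlinear controller in the $n$th root of the safe volume, up to a dimension-free factor.

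**Keywords:** Contractive Sets, Convex Hull, Probabilistic Control, Fundamental Limits

## 1 Introduction

A safety backup for a reinforcement learning agent consists of a set and a controller that keeps the state in that set. The size of the set limits how freely the agent can explore, and the noise that it tolerates limits where the backup can be used. Maximal contractive sets can be approximated by polyhedral iterations and paired with piecewise-linear laws [2, 3, 4], but these computations scale poorly. A single ellipsoid with a linear gain is much cheaper [5], and can be optimized directly from data [6].

Convex hulls of ellipsoids lie between these choices. They were developed for constrained control by Hu and Lin [7] and Nguyen [8], and periodic families of ellipsoids were used by Lee and Kouvaritakis [9]. Esmaeili, Niknejad and Modares [1] brought the construction to stochastic and data-driven systems. They arrange $k$ ellipsoids in a cycle, require a linear gain to steer each one into its neighbor, and derive a piecewise-affine controller on the hull. This raises two quantitative questions: what do $k$ ellipsoids achieve that one does not, and how much more could a better certificate or controller achieve?

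Standard arguments give only polynomial answers. John's theorem and a discounted regulator give a factor of order $\sqrt n$, and averaging the ellipsoids of a noise-free cycle gives $\sqrt k$. Logarithmic estimates are known for static problems. They include the volume bounds for polytopes with few vertices of Gluskin [10] and Carl and Pajor [11], and the semidefinite bound for intersections of ellipsoids of Nemirovski, Roos and Terlaky [12]. Related bounds follow from the theory of type 2 spaces, notably Maurey's extension theorem [13]. These results do not produce a *contractive* ellipsoid. The hull may be contractive only under a nonlinear law, and none of its generating ellipsoids need be contractive.

This paper obtains sharp logarithmic bounds for the controlled problem, which to our knowledge are new. Section 4 shows that, under a fixed slack in the rate, every contractive hull contains a contractive ellipsoid that is only logarithmically worse. The main tool turns a dual semidefinite certificate into a stochastic comparison for the support function of the hull. Section 5 shows that, under the same slack, the cyclic conditions of [1] have the best possible worst-case order for volume. In contrast, they cannot improve the tolerance to additive noise by more than a constant. Section 6 shows that the remaining loss of volume is due to the shape of the set, since a linear gain suffices to remove it up to a factor depending on the slack. Section 7 gives the extremal examples.

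## 2 Notations and Preliminaries

A *body* is a compact convex subset of $\mathbb R^n$ that is symmetric about the origin and has nonempty interior. Its norm, support function and polar are $\|\cdot\|_{\mathcal C}$, $h_{\mathcal C}$ and $\mathcal C^\circ$. Its size is $v(\mathcal C)=\operatorname{vol}(\mathcal C)^{1/n}$. The Euclidean norm is $|\cdot|$, and its unit ball $\mathcal B$ satisfies $v(\mathcal B)\le\sqrt{2\pi e/n}$.

For $P\succeq0$, let $\mathcal E(P)=P^{1/2}\mathcal B$ and $|z|_P=\sqrt{z^TPz}$. A *$k$-hull* is a body of the form
$$\mathcal C=\operatorname{Co}\big(\mathcal E(P_1),\dots,\mathcal E(P_k)\big),\qquad h_{\mathcal C}(z)=\max_i|z|_{P_i}.$$
The letter $g$ denotes a standard Gaussian vector, $\Phi$ the standard normal distribution function, and $c$ a positive absolute constant. The relation $X\le_{\rm st}X'$ means that $\mathbb P[X>r]\le\mathbb P[X'>r]$ for all $r$.

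The following classical results are used; see [14] for (F3) and (F4).

* **(F1)** [15] If $0\preceq M\preceq M'$, then $\|M^{1/2}g\|\le_{\rm st}\|M'^{1/2}g\|$ for every norm.
* **(F2)** [16] For closed symmetric convex sets $U_1,\dots,U_k$, one has $\mathbb P[g\in\bigcap_iU_i]\ge\prod_i\mathbb P[g\in U_i]$.
* **(F3)** Let $w$ be a centered Gaussian vector, and let $b$ be the largest standard deviation of $z^Tw$ over the dual unit ball of a norm. For $t\ge 0$, $\mathbb P[\|w\|>(\mathbb E\|w\|^2)^{1/2}+tb]\le e^{-t^2/2}$. If $\mathbb P[\|w\|\le r]\ge1/2$, then $\mathbb P[\|w\|>r+tb]\le1-\Phi(t)$.
* **(F4)** Every body satisfies $v(\mathcal C)v(\mathcal C^\circ)\le v(\mathcal B)^2$ (Santaló), and $\mathcal E\subseteq\mathcal C\subseteq\sqrt n\,\mathcal E$ for some centered ellipsoid $\mathcal E$ (John).

Throughout, the risk level is $\epsilon\in(0,1/4]$, and $q=\Phi^{-1}(1-\epsilon)>2/3$. The bound $1-\Phi(q)\ge q\Phi'(q)/(1+q^2)$ gives
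$$e^{-(4q)^2/2}\le\epsilon/2. \tag{1}$$

**Lemma 1.** *Let $\mathcal D$ be a body, $w\sim N(0,\Gamma)$, and $\mathbb P[y+w\in\mathcal D]\ge1-\epsilon$. Then:*

1. *$z^Ty+q|z|_\Gamma\le h_{\mathcal D}(z)$ for all $z$. In particular, $y\in\mathcal D$ and $q|z|_\Gamma\le h_{\mathcal D}(z)$.*
2. *$\mathbb E\|w\|_{\mathcal D}^2\le9$.*
3. *If $\mathcal D$ is an ellipsoid, then $\mathbb E\|w\|_{\mathcal D}^2\le9(1-\|y\|_{\mathcal D}^2)$.*

*Proof.* The first claim follows by enlarging $\mathcal D$ to a supporting half-space, and then using both $z$ and $-z$.

With probability at least $1/2$, both $y+w$ and $y-w$ lie in $\mathcal D$. On this event $\|w\|_{\mathcal D}\le r$, where $r=1$ in general. For an ellipsoid, the parallelogram law allows $r^2=1-\|y\|_{\mathcal D}^2$. Consequently $b\le r/\Phi^{-1}(3/4)\le 2r$ in (F3), and $(\mathbb E\|w\|_{\mathcal D}^2)^{1/2}\le r+b\le3r$. ∎

## 3 Problem Formulation

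Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\sim N(0,\sigma^2\Sigma), \tag{2}$$
where $\Sigma\succ0$ is fixed and $\sigma>0$ is the noise level. Write $A_K=A+BK$ and $\mathcal N=\ker B^T$.

**Assumption 1.** The input is unconstrained, and the admissible set $\mathcal S$ is a body.

Symmetry costs nothing for $k$-hulls, because any $k$-hull in $\mathcal S$ also lies in $\mathcal S\cap(-\mathcal S)$.

**Definition 1.** A body $\mathcal C$ is *$\lambda$-contractive* if every $x\in\mathcal C$ admits an input $u$ with $Ax+Bu\in\lambda\mathcal C$. It is *$\lambda$-contractive in probability* if every $x\in\mathcal C$ admits an input $u$ with $\mathbb P[Ax+Bu+w\in\lambda\mathcal C]\ge1-\epsilon$.

These are the two notions of contractivity used in [1], with no restriction on the feedback law. The certificates of [1] use matrices $P_j\succ0$ with $\mathcal E(P_j)\subseteq\mathcal S$ and gains $K_j$, indexed modulo $k$. The risk-neutral certificate is
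$$A_{K_j}P_jA_{K_j}^T\preceq\lambda^2P_{j+1}, \tag{3}$$
which makes the hull $\lambda$-contractive by convexity. The risk-aware certificate is built on the implication
$$x\in\mathcal E(P_j)\ \Longrightarrow\ \mathbb P\big[A_{K_j}x+w\in\lambda\mathcal E(P_{j+1})\big]\ge1-\epsilon. \tag{4}$$
The parameter in the matrix inequalities of [1] corresponds to $\lambda^2$ here.

**Definition 2.** The following suprema are taken over sets inside $\mathcal S$, with $\sup\emptyset=0$.

| Symbol | Supremum of | Taken over |
|---|---|---|
| $v_\infty(\lambda)$ | $v(\mathcal C)$ | $\lambda$-contractive bodies |
| $v_k(\lambda)$ | $v(\mathcal C)$ | $\lambda$-contractive $k$-hulls |
| $v_k^{\rm cyc}(\lambda)$ | $v(\mathcal C)$ | $k$-hulls satisfying (3) |
| $\sigma_k(\lambda)$ | $\sigma$ | $k$-hulls that are $\lambda$-contractive in probability |
| $\sigma_k^{\rm cyc}(\lambda)$ | $\sigma$ | cycles of length $k$ satisfying (4) |

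Thus $v_1^{\rm cyc}$ and $\sigma_1^{\rm cyc}$ describe one ellipsoid with one linear gain.

**Problem 1 (Value of additional ellipsoids).** Given $0<\lambda<\mu\le1$, define the *contraction slack*
$$\Delta=1-\lambda/\mu.$$
Determine how large $v_k(\lambda)/v_1^{\rm cyc}(\mu)$ and $\sigma_k(\lambda)/\sigma_1^{\rm cyc}(\mu)$ can be, and how much of these gains the cyclic certificates deliver.

**Remark 1.** The formulation also covers the data-based design with recorded noise in [1, Theorem 3]. Its closed-loop matrices are $(X_1-W_0)G$ with $X_0G=I$. These are exactly the matrices $A'+B'K$, where $A'=(X_1-W_0)X_0^\dagger$ and $B'=(X_1-W_0)(I-X_0^\dagger X_0)$.

Two standard lemmas are needed.

**Lemma 2.** *If $\mathcal C$ is $\lambda$-contractive, then $h_{\mathcal C}(A^Tz)\le\lambda h_{\mathcal C}(z)$ for $z\in\mathcal N$. If $P,P'\succ0$ and $|A^Tz|_P\le\nu|z|_{P'}$ for $z\in\mathcal N$, then $A_KPA_K^T\preceq\nu^2P'$ for some $K$.*

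*Proof.* The first claim follows from $z^TAx=z^T(Ax+Bu)$. For the second, choose coordinates with $P'=I$. Let $\Pi$ be the orthogonal projector onto $\mathcal N$, and choose $K$ with $A_K=\Pi A$. Then $|A_K^Tz|_P\le\nu|\Pi z|\le\nu|z|$. ∎

**Lemma 3.** *Let a $\lambda$-contractive body exist, and let $\nu>\lambda$ and $Q\succ0$. Define*
$$V(x)=\inf\sum_{t\ge0}\nu^{-2t}x_t^TQx_t$$
*over the noise-free trajectories starting at $x$. Then $V(x)=x^TP_0^{-1}x\ge x^TQx$ for some $P_0\succ0$, and an optimal linear gain satisfies $A_KP_0A_K^T\prec\nu^2P_0$.*

*Proof.* Every state has a trajectory that decays like $\lambda^t$, so $V$ is finite. As the squared quotient of an inner-product norm, it is a quadratic form. In the equation $V(x)=x^TQx+\nu^{-2}\min_uV(Ax+Bu)$, the minimum is attained by a linear law $u=Kx$. Hence $V(A_Kx)<\nu^2V(x)$ for $x\ne0$. ∎

## 4 Limits of Convex Hulls of Ellipsoids: Arbitrary Feedback

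Let $\mathcal C$ be a $\lambda$-contractive $k$-hull generated by $P_1,\dots,P_k$. Fix $\nu>\lambda$ and put $\theta=\lambda/\nu$. Let $\mathcal P$ be the set of matrices $P\succeq0$ such that, for some probability vector $\alpha$,
$$P\preceq\sum_i\alpha_iP_i,\qquad z^T(\nu^2P-APA^T)z\ge0\quad\forall z\in\mathcal N. \tag{5}$$
This set is compact and convex, and $\mathcal E(P)\subseteq\mathcal C$ for all $P\in\mathcal P$. By Lemma 2, each positive definite $P\in\mathcal P$ defines an ellipsoid that is $\nu$-contractive under a linear gain. Define
$$s(R)=\max_{P\in\mathcal P}\operatorname{Tr}(RP).$$
The next lemma shows that if all these ellipsoids are thin in a Gaussian random direction, then so is the hull.

**Lemma 4.** *For every nonzero $R\succeq0$, there is $Y\succeq0$ such that $\operatorname{Tr}(YP_i)\le s(R)$ for all $i$, and*
$$h_{\mathcal C}(R^{1/2}g)\ \le_{\rm st}\ \sum_{t\ge0}\theta^t\,h_{\mathcal C}(Y^{1/2}g_t), \tag{6}$$
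*where the $g_t$ are independent standard Gaussian vectors. Moreover,*
$$\mathbb E\exp\Big(\frac{|Y^{1/2}g|_{P_i}^2}{4s(R)}\Big)\le\sqrt2\quad\text{for all }i, \tag{7}$$
$$\mathbb E\,h_{\mathcal C}(R^{1/2}g)^2\le\frac{4\log 2k}{(1-\theta)^2}\,s(R). \tag{8}$$

*Proof.* Since $\sum_iP_i\succ0$, uniform weights and a small multiple of the matrix $P_0$ of Lemma 3 are strictly feasible in (5). Hence $s(R)>0$, and semidefinite duality holds with an attained dual optimum. The Lagrangian is
$$\operatorname{Tr}(RP)+\operatorname{Tr}Y\Big(\sum_i\alpha_iP_i-P\Big)+\operatorname{Tr}Z(\nu^2P-APA^T),$$
where $Y,Z\succeq0$ and the range of $Z$ lies in $\mathcal N$. Maximizing over $\alpha$ and $P\succeq0$ shows that optimal multipliers satisfy
$$\max_i\operatorname{Tr}(YP_i)=s(R),\qquad M:=R+\nu^2Z\preceq Y+A^TZA.$$

Let $g'$ be a standard Gaussian vector independent of the $g_t$. Using (F1), then Lemma 2, and then (F1) with $\nu^2Z\preceq M$, one obtains
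$$\begin{aligned}
h_{\mathcal C}(M^{1/2}g)&\le_{\rm st}h_{\mathcal C}(Y^{1/2}g_0+A^TZ^{1/2}g')\\
&\le h_{\mathcal C}(Y^{1/2}g_0)+\lambda h_{\mathcal C}(Z^{1/2}g')\\
&\le_{\rm st}h_{\mathcal C}(Y^{1/2}g_0)+\theta h_{\mathcal C}(M^{1/2}g').
\end{aligned}$$
Iterate this comparison. The remainder $\theta^Th_{\mathcal C}(M^{1/2}g')$ tends to zero almost surely as $T\to\infty$. Since $R\preceq M$, this proves (6).

The variable $|Y^{1/2}g|_{P_i}^2$ has the law of $\sum_la_l\gamma_l^2$, where the $\gamma_l$ are standard normal, $a_l\ge0$ and $\sum_la_l\le s(R)$. Jensen's inequality and $\mathbb Ee^{\gamma_1^2/4}=\sqrt2$ give (7).

Summing (7) over $i$ and using Jensen's inequality again yields
$$\mathbb Eh_{\mathcal C}(Y^{1/2}g)^2\le4s(R)\log(\sqrt2k).$$
Now (8) follows from (6) and the triangle inequality in $L^2$. ∎

### 4.1 Volume Perspective

**Theorem 1.** *Consider any system (2) under Assumption 1. For $0<\lambda<\mu\le1$ and $k\ge1$,*
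$$v_k(\lambda)\le\frac9\Delta\sqrt{\log\Big(4+\frac{4k}{n\Delta}\Big)}\ v_1^{\rm cyc}(\mu).$$

*Proof.* Let $\mathcal C\subseteq\mathcal S$ be a $\lambda$-contractive $k$-hull. Take $\nu=\mu$, so that $\theta=1-\Delta$. Choose coordinates in which $I$ maximizes the determinant over $\mathcal P$. First-order optimality gives $s(I)=n$. Apply Lemma 4 with $R=I$, and define
$$\beta_t=n\Delta\theta^t,\qquad r_t^2=4n\log\big(\sqrt2(1+k/\beta_t)\big).$$
By (7) and Markov's inequality, $\mathbb P[|Y^{1/2}g|_{P_i}>r_t]\le\beta_t/(k+\beta_t)$. Therefore (F2) gives
$$\mathbb P\big[h_{\mathcal C}(Y^{1/2}g)\le r_t\big]\ge(1+\beta_t/k)^{-k}\ge e^{-\beta_t}.$$
Since $\sum_t\beta_t=n$, independence and (6) imply
$$\mathbb P[g\in r\,\mathcal C^\circ]\ge e^{-n},\qquad r=\sum_t\theta^tr_t. \tag{9}$$

To estimate $r$, note that
$$\log(1+k/\beta_t)\le\log\Big(1+\frac k{n\Delta}\Big)+t\log\frac1\theta,\qquad \sum_t\Delta\theta^t\,t\log\frac1\theta=\frac\theta\Delta\log\frac1\theta\le1.$$
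The Cauchy–Schwarz inequality with the weights $\Delta\theta^t$, together with $\sqrt2e<4$, gives
$$r\le\frac{2\sqrt n}\Delta\sqrt{\log\Big(4+\frac{4k}{n\Delta}\Big)}.$$

The last step follows Gluskin's approach [10]. The Gaussian density is at most $(2\pi)^{-n/2}$, so (9) yields $v(\mathcal C^\circ)\ge\sqrt{2\pi}/(er)$. By (F4),
$$\frac{v(\mathcal C)}{v(\mathcal B)}\le\frac{v(\mathcal B)}{v(\mathcal C^\circ)}\le\frac{e^{3/2}r}{\sqrt n}.$$
Here $\mathcal B\subseteq\mathcal C$ is $\mu$-contractive under a linear gain, and $2e^{3/2}<9$. ∎

### 4.2 Probabilistic Perspective

**Theorem 2.** *Consider any system (2) under Assumption 1. For $0<\lambda<\mu\le1$, $0<\epsilon\le1/4$ and $k\ge1$,*
$$\sigma_k(\lambda)\le\frac{80}{\Delta^2}\sqrt{\log2k}\ \sigma_1^{\rm cyc}(\mu),$$
*where both sides use the same risk level.*

*Proof.* Let the $k$-hull $\mathcal C\subseteq\mathcal S$ be $\lambda$-contractive in probability at noise level $\sigma$. Choose coordinates with $\sigma^2\Sigma=I$. By Lemma 1, $\mathcal C$ is $\lambda$-contractive, and
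$$q|z|\le\lambda h_{\mathcal C}(z),\qquad\mathbb E\|g\|_{\mathcal C}^2\le9\lambda^2.$$
Take $\nu=(\lambda+\mu)/2$, so that $1-\theta\ge\Delta/2$, and put $\kappa=4\sqrt{\log2k}/\Delta$. For every $R\succeq0$, (8) gives
$$q^2\operatorname{Tr}R\le\lambda^2\,\mathbb Eh_{\mathcal C}(R^{1/2}g)^2\le\lambda^2\kappa^2s(R), \tag{10}$$
$$\operatorname{Tr}R^{1/2}=\mathbb E[g^TR^{1/2}g]\le\mathbb E\big[\|g\|_{\mathcal C}\,h_{\mathcal C}(R^{1/2}g)\big]\le3\lambda\kappa\sqrt{s(R)}. \tag{11}$$

Apply the minimax theorem to $\operatorname{Tr}(RP)$ over $P\in\mathcal P$ and $R\succeq0$ with unit trace. By (10), some $P'\in\mathcal P$ satisfies $P'\succeq q^2(\lambda\kappa)^{-2}I$.

Next, let $P''$ minimize $\operatorname{Tr}P^{-1}$ over the positive definite elements of $\mathcal P$, and put $R=(P'')^{-2}$. First-order optimality gives $s(R)=\operatorname{Tr}(P'')^{-1}=\operatorname{Tr}R^{1/2}$. Thus (11) yields $\operatorname{Tr}(P'')^{-1}\le9\lambda^2\kappa^2$.

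Set $P=(P'+P'')/2\in\mathcal P$. By (F3) and (1), with probability at least $1-\epsilon$,
$$\|g\|_{\mathcal E(P)}\le\sqrt{\operatorname{Tr}P^{-1}}+4q\|P^{-1}\|^{1/2}\le7\sqrt2\,\lambda\kappa\le10\lambda\kappa.$$
A linear gain maps $\mathcal E(P)$ into $\nu\mathcal E(P)$, which leaves the margin $\mu-\nu\ge\lambda\Delta/2$. Hence (4) holds with one ellipsoid and rate $\mu$ once the noise is multiplied by $\Delta/(20\kappa)=\Delta^2/(80\sqrt{\log 2k})$. ∎

**Remark 2.** For fixed $\Delta$ and large $G$, gaining a factor $G$ in noise tolerance requires $e^{\Omega(G^2)}$ ellipsoids. Gaining it in $v$ requires $ne^{\Omega(G^2)}$ ellipsoids. These lower bounds hold for every plant and every feedback law. In both proofs, the competing ellipsoid is found by convex optimization over (5).

## 5 Limits of Convex Hulls of Ellipsoids: Cyclic Certificates

### 5.1 Volume Perspective

The next theorem gives a guarantee for the cyclic condition (3). Define
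$$L=\min\{n,\ \log(2+k/n)\}.$$

**Theorem 3.** *Consider any system (2) under Assumption 1. For $0<\lambda<\mu\le1$ and $k\ge1$,*
$$v_k^{\rm cyc}(\mu)\ge c\sqrt{\Delta L/n}\ v_\infty(\lambda).$$

*Proof.* Let $\mathcal C\subseteq\mathcal S$ be a $\lambda$-contractive body, and put $\theta=\lambda/\mu$. Apply Lemma 3 with $\nu=\mu$, choosing $Q$ so that $\{x:x^TQx\le1\}$ is the inscribed ellipsoid in (F4). Then $V\le n/(1-\theta^2)\le n/\Delta$ on $\mathcal C$, and so
$$\sqrt{\Delta/n}\,\mathcal C\subseteq\mathcal E(P_0)\subseteq\mathcal C.$$
Repeating this ellipsoid $k$ times proves the claim for $k<4n$.

For $k\ge4n$, let $d\le n$ be the largest integer with $n4^d\le k$. Then $d\ge cL$. Split the coordinates into $p=\lfloor n/d\rfloor$ blocks of size at most $2d$. There are at most $k$ vectors that equal $\pm1/\sqrt{2d}$ on one block and vanish elsewhere. Their convex hull $\mathcal T$ lies in $\mathcal B$ and contains $[-1,1]^n/(p\sqrt{2d})$. Consequently $v(\mathcal T)/v(\mathcal B)\ge\sqrt{d/(\pi en)}$.

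Macbeath's theorem [17] states that the largest fraction of the volume of a convex body occupied by an inscribed polytope with at most $k$ vertices is smallest for the ball. Hence there are $x^1,\dots,x^k\in\mathcal C$ with
$$\operatorname{vol}\big(\operatorname{Co}(x^1,\dots,x^k)\big)^{1/n}\ge\sqrt{d/(\pi en)}\ v(\mathcal C).$$

From each $x^j$, choose a noise-free trajectory with $x_t^j\in\lambda^t\mathcal C$. Stagger these trajectories around the cycle by setting
$$\tilde P_j=(1-\theta^2)\sum_{t\ge0}\mu^{-2t}\,x_t^{j-t}(x_t^{j-t})^T,$$
with superscripts taken modulo $k$. Then $|z|_{\tilde P_j}\le h_{\mathcal C}(z)$ for all $z$. For $z\in\mathcal N$,
$$|A^Tz|_{\tilde P_j}^2=(1-\theta^2)\sum_{t\ge0}\mu^{-2t}\big(z^Tx_{t+1}^{j-t}\big)^2\le\mu^2|z|_{\tilde P_{j+1}}^2.$$
The positive definite matrices $P_j=(\tilde P_j+P_0)/2$ inherit both properties. By Lemma 2, they satisfy (3) at rate $\mu$ for suitable gains. Finally, $\mathcal E(P_j)$ contains $\sqrt{\Delta/2}\,x^j$, which gives the volume bound. ∎

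### 5.2 Probabilistic Perspective

For a known model, enclosing the noise in a confidence ellipsoid $\mathcal E(W)$ and applying the S-procedure to (4) gives
$$\lambda^2P_{j+1}\succeq\frac{A_{K_j}P_jA_{K_j}^T}{1-\tau_j}+\frac W{\tau_j},\qquad0<\tau_j<1. \tag{12}$$
The multipliers may vary along the cycle. With suitable weights, the cycle nevertheless reduces to one ellipsoid without changing $\lambda$ or $W$.

**Proposition 1.** *Let $W\succeq0$, and let (12) hold for a cycle of length $k$. Then it holds for a cycle of length one, with $P=\sum_j\pi_jP_j$ and $\tau=\sum_j\pi_j\tau_j$. Here $\pi$ is a probability vector satisfying $(1-\tau)\pi_{j+1}=(1-\tau_j)\pi_j$.*

*Proof.* Define $1-\tau=\prod_j(1-\tau_j)^{1/k}$. The stated recursion then closes around the cycle and has a positive solution with $\sum_j\pi_j=1$. Summing the recursion gives $\tau=\sum_j\pi_j\tau_j$.

Let $K=(\sum_j\pi_jK_jP_j)P^{-1}$, so that $A_KP=\sum_j\pi_jA_{K_j}P_j$. A Schur complement in
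$$\sum_j\pi_j\begin{bmatrix}A_{K_j}\\I\end{bmatrix}P_j\begin{bmatrix}A_{K_j}\\I\end{bmatrix}^T\succeq0$$
shows that $A_KPA_K^T\preceq\sum_j\pi_jA_{K_j}P_jA_{K_j}^T$. Multiplying (12) by $\pi_{j+1}$ and summing therefore yields
$$\lambda^2P\succeq\frac{A_KPA_K^T}{1-\tau}+\frac1{1-\tau}\sum_j\pi_j\Big(\frac1{\tau_j}-1\Big)W.$$
By Jensen's inequality, the coefficient of $W$ is at least $1/\tau$. ∎

The obstruction remains even when the probabilities in (4) are evaluated exactly.

**Theorem 4.** *Consider any system (2) under Assumption 1. For $0<\lambda\le1$, $0<\epsilon\le1/4$ and every $k$,*
$$\sigma_k^{\rm cyc}(\lambda)\le110\,\sigma_1^{\rm cyc}(\lambda).$$

*Proof.* Let (4) hold at noise level $\sigma$, and put $\Gamma=\sigma^2\Sigma/\lambda^2$. For a fixed $j$, define
$$F=\lambda^{-1}P_{j+1}^{-1/2}A_{K_j}P_j^{1/2},\qquad\Gamma_j=P_{j+1}^{-1/2}\Gamma P_{j+1}^{-1/2},\qquad X=I-FF^T.$$
Let $\delta_j=1-\|F\|^2$ be the smallest eigenvalue of $X$. Lemma 1, applied to the points $Fx$ with $|x|\le1$, gives
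$$\operatorname{Tr}\Gamma_j\le9\delta_j,\qquad|F^Tz|+q|z|_{\Gamma_j}\le|z|.$$
In particular, $\delta_j>0$ and
$$z^TXz=(|z|-|F^Tz|)(|z|+|F^Tz|)\ge q|z|_{\Gamma_j}|z|. \tag{13}$$

Let $z_0$ be a unit eigenvector of $X$ for $\delta_j$. Take any $z$ with $z^TXz=\delta_j$, and choose its sign so that $|z_0+z|\ge1$. Since $(z_0+z)^TX(z_0+z)\le4\delta_j$, inequality (13) gives
$$q|z|_{\Gamma_j}\le q|z_0+z|_{\Gamma_j}+q|z_0|_{\Gamma_j}\le5\delta_j.$$
By homogeneity, $q^2\Gamma_j\preceq25\delta_jX$. Average the resulting lower bound on $X$ with $X\succeq\delta_jI$, and put $\tau_j=\delta_j/2\le1/2$. This gives
$$FF^T+\frac{q^2\Gamma_j}{100\tau_j}\preceq(1-\tau_j)I.$$
Hence (12) holds with $W=q^2\sigma^2\Sigma/100$.

Take $P,K,\tau$ from Proposition 1. Then $\mathcal E(P)\subseteq\mathcal S$ and $\pi_{j+1}\le2\pi_j$. Convexity of the matrix inverse yields
$$\operatorname{Tr}(P^{-1}\Gamma)\le\sum_j\pi_{j+1}\operatorname{Tr}\Gamma_j\le36\tau.$$
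Now choose coordinates with $P=I$, and write $\bar F=A_K/\lambda$. In these coordinates,
$$\frac{\bar F\bar F^T}{1-\tau}+\frac{q^2\Gamma}{100\tau}\preceq I,\qquad\operatorname{Tr}\Gamma\le36\tau. \tag{14}$$

Let $|x|\le1$, $y=\bar Fx$ and $\delta=1-|y|^2$. By (14), $\delta\ge\tau$ and $q^2\|\Gamma\|\le100\tau$. Since $|\bar F^Ty|\ge x^T\bar F^Ty=|y|^2$, testing (14) on $y$ gives
$$q^2|y|_\Gamma^2\le100\tau(|y|^2-|y|^4)\le100\delta^2.$$
Let $\bar w\sim N(0,\Gamma)$. By (1), the scalar Gaussian tail bound and (F3), the inequalities
$$y^T\bar w\le40\delta,\qquad|\bar w|\le6\sqrt\tau+40\sqrt\tau\le46\sqrt\delta$$
hold together with probability at least $1-\epsilon$. On this event,
$$\Big|y+\frac{\bar w}{110}\Big|^2\le1-\delta+\frac{80}{110}\delta+\Big(\frac{46}{110}\Big)^2\delta\le1.$$
This is (4) for one ellipsoid at noise level $\sigma/110$. ∎

**Remark 3.** For unrecorded noise, the inequality derived in the proof of [1, Theorem 4] replaces $A_{K_j}P_j$ in (12) by $X_1Y_j$, where $X_0Y_j=P_j$. It also multiplies $W$ by $1+\operatorname{Tr}(Y_jP_j^{-1}Y_j^T)$. With a common multiplier $\tau$, this inequality is jointly convex in the matrices $P_j$ and $Y_j$. Their plain averages then give a solution with one ellipsoid. No claim is made when the extra factor is combined with unequal multipliers.

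## 6 Large Safe Sets Using a Single Linear Gain

The design of [1] changes both the shape of the safe set and the form of the controller. This section shows that, under a fixed slack, nonlinear feedback improves $v$ by only a dimension-free factor.

The proof uses Pisier's regular form of Milman's ellipsoid [18]. There is an absolute constant $a$ such that every body $\mathcal S$ admits an ellipsoid $\mathcal M=\{x:x^TQx\le1\}$ with the following property:

* **(F5)** For every $r\ge1$, at most $e^{an/r}$ translates of $r\mathcal M$ are needed to cover $\mathcal S$, and at most $e^{an/r}$ translates of $r\mathcal S$ are needed to cover $\mathcal M$.

For a linear space of sequences $(x_t)_{t\ge0}$, let $\mathcal D(U,\alpha)$ be the set of initial points of those sequences that satisfy $x_t\in\alpha^tU$ for all $t$. This set is bounded and convex whenever $U$ is a body.

**Lemma 5.** *Let $(U,U')$ be either $(\mathcal S,\mathcal M)$ or $(\mathcal M,\mathcal S)$, and let $0<\alpha<\beta$. Then*
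$$v\big(\mathcal D(U',\beta)\big)\ge\tfrac12e^{-a}(1-\alpha/\beta)\,v\big(\mathcal D(U,\alpha)\big).$$

*Proof.* Put $\theta=\alpha/\beta$ and $r_t=\theta^{-t}/(1-\theta)$, so that $r_t\ge1$ and $\sum_t1/r_t=1$. By (F5), $\alpha^tU$ is covered by at most $e^{an/r_t}$ translates of $\beta^tU'/(1-\theta)$.

For each point of $\mathcal D(U,\alpha)$, choose one qualifying sequence. Label the point by recording, for every $t$, a translate that contains $x_t$. There are at most $\prod_te^{an/r_t}=e^{an}$ labels. Thus the points carrying some label form a set $\mathcal G$ of outer measure at least $e^{-an}\operatorname{vol}\mathcal D(U,\alpha)$.

Two sequences with the same label differ at time $t$ by an element of $2\beta^tU'/(1-\theta)$. Therefore $\frac{1-\theta}2(\mathcal G-x^*)\subseteq\mathcal D(U',\beta)$ for any $x^*\in\mathcal G$. ∎

**Theorem 5.** *For every body $\mathcal S$ there is a weight $Q\succ0$, depending only on $\mathcal S$, with the following property. Consider any system (2) with unconstrained inputs and any $0<\lambda<\mu\le1$ with $v_\infty(\lambda)>0$. Let $K$ be the regulator gain of Lemma 3 for $\nu=\lambda^{1/3}\mu^{2/3}$. Then*
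$$\mathcal O=\{x:A_K^tx\in\mu^t\mathcal S\ \text{ for all }t\ge0\}$$
*is a subset of $\mathcal S$ that is $\mu$-contractive under $u=Kx$, and*
$$v(\mathcal O)\ge c\,\Delta^{5/2}\,v_\infty(\lambda).$$

*Proof.* Take $Q$ from (F5), and let $\alpha=\lambda^{2/3}\mu^{1/3}$. Each of the ratios $\lambda/\alpha$, $\alpha/\nu$ and $\nu/\mu$ is at most $1-\Delta/3$.

First use the space of all noise-free state trajectories. Every $\lambda$-contractive body in $\mathcal S$ lies in $\mathcal D(\mathcal S,\lambda)$. Lemma 5 therefore gives $v(\mathcal D(\mathcal M,\alpha))\ge c\Delta v_\infty(\lambda)$. On $\mathcal D(\mathcal M,\alpha)$, the value function satisfies $V\le(1-\alpha^2/\nu^2)^{-1}\le3/\Delta$. Hence
$$v(\mathcal E(P_0))\ge c\Delta^{3/2}v_\infty(\lambda).$$

Now use the space of closed-loop trajectories $x_t=A_K^tx$. Since $A_K^t\mathcal E(P_0)\subseteq\nu^t\mathcal E(P_0)\subseteq\nu^t\mathcal M$, one has $\mathcal E(P_0)\subseteq\mathcal D(\mathcal M,\nu)$. A second application of Lemma 5 gives the bound for $\mathcal D(\mathcal S,\mu)=\mathcal O$. The inclusions $\mathcal O\subseteq\mathcal S$ and $A_K\mathcal O\subseteq\mu\mathcal O$ follow from the definition. ∎

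If $\mathcal S$ is a polytope, then so is $\mathcal O$, because the spectral radius of $A_K$ is smaller than $\mu$.

## 7 Examples

### 7.1 The Volume Bounds Are Sharp

Let $B=I$, let $A$ be arbitrary, and let $\mathcal S=[-1,1]^n$. The gain $K=-A$ makes every body contractive at every rate, so $v_\infty=2$. An ellipsoid in $\mathcal S$ has $P_{ii}\le1$, and hence $\det P\le1$. Thus $v_1^{\rm cyc}\le\sqrt{2\pi e/n}$. Theorems 1 and 3, together with $v_k^{\rm cyc}\le v_k\le v_\infty$, now give
$$v_k^{\rm cyc}\asymp v_k\asymp\sqrt{L/n}$$
with absolute constants. In particular, a hull needs $e^{\Omega(n)}$ ellipsoids to recover a fixed fraction of $v(\mathcal S)$, although one linear gain makes all of $\mathcal S$ contractive.

**Corollary 1.** *Fix $0<\lambda<\mu\le1$. Over all $n$-state systems and admissible sets that satisfy Assumption 1 and $v_\infty(\lambda)>0$,*
$$\sup\frac{v_k(\lambda)}{v_1^{\rm cyc}(\mu)}\asymp\sqrt L,\qquad\sup\frac{v_\infty(\lambda)}{v_k(\mu)}\asymp\sqrt{\frac nL}.$$
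*The constants depend only on $\Delta$. Both statements also hold with $v_k^{\rm cyc}$ in place of $v_k$.*

*Proof.* The example gives both lower bounds. The first upper bound follows from Theorem 1 or, when $L=n$, from Theorem 3 with one ellipsoid. The second is Theorem 3. ∎

### 7.2 The Noise Bound Is Sharp

**Proposition 2.** *Fix $\epsilon\in(0,1/4]$. For all sufficiently large $k$, there is a dimension in which the system with $B=\Sigma=I$ and $\mathcal S=[-1,1]^n$ satisfies*
$$\sigma_k(\lambda)\ge\frac\lambda{50\mu}\sqrt{\log k}\ \sigma_1(\mu)\qquad\text{for all }0<\lambda\le\mu\le1.$$

*Proof.* The hull is a random sign polytope, of the kind studied in [19]. Put
$$p=\lfloor\tfrac14\log k\rfloor,\qquad d=\lceil2\log(p/\epsilon)\rceil,\qquad n=pd.$$
Let $\mathcal U$ be the product of $p$ Euclidean unit balls of dimension $d$. Its support function $h_{\mathcal U}(z)=\sum_l|z^{(l)}|$ is the sum of the block norms.

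For a uniform sign vector $\xi$, the Paley–Zygmund inequality and symmetry give $\mathbb P[(\xi^{(l)})^Tz^{(l)}\ge|z^{(l)}|/2]\ge3/32$. The blocks are independent, so
$$\mathbb P[\xi^Tz\ge h_{\mathcal U}(z)/2]\ge11^{-p}.$$
In the norm $h_{\mathcal U}$, the unit sphere has a $1/(4\sqrt d)$-net with at most $(9\sqrt d)^n$ points. Since $11^p\le k^{0.6}$, one has $(9\sqrt d)^n\exp(-k\,11^{-p})<1$ for large $k$. Hence there are sign vectors $\xi_1,\dots,\xi_k$ with $\max_i\xi_i^Tz\ge1/2$ at every point of the net.

Because $|\xi_i^Tz|\le\sqrt d\,h_{\mathcal U}(z)$, it follows that $\max_i\xi_i^Tz\ge h_{\mathcal U}(z)/4$ for all $z$. The hull $\mathcal C$ of the segments $\mathcal E(\xi_i\xi_i^T)$ therefore satisfies $\mathcal U/4\subseteq\mathcal C\subseteq\mathcal S$.

By (F3) and a union bound, $g\in2\sqrt d\,\mathcal U$ with probability at least $1-pe^{-d/2}\ge1-\epsilon$. With $u=-Ax$, this gives $\sigma_k(\lambda)\ge\lambda/(8\sqrt d)$.

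On the other hand, a full-dimensional ellipsoid in $\mathcal S$ has $\operatorname{Tr}P^{-1}\ge n$. Lemma 1 then gives $\sigma_1(\mu)\le3\mu/\sqrt n$. The ratio is at least $\lambda\sqrt p/(24\mu)$, which proves the claim for large $k$. ∎

### 7.3 The Slack in Theorem 2 Is Necessary

For $0<\eta<1$, consider the stable planar system
$$A=\lambda\begin{bmatrix}1-\eta&0\\0&0\end{bmatrix},\qquad B=0,\qquad\Sigma=\begin{bmatrix}\eta^2&0\\0&1\end{bmatrix},\qquad\mathcal S=[-1,1]^2.$$
It is a Gaussian counterpart of the known conservatism of ellipsoidal bounds for bounded disturbances [20].

The square is the hull of its two diagonals. Write $w=\sigma(\eta g_1,g_2)$. For $x\in\mathcal S$, the next state lies in $\lambda\mathcal S$ whenever $\sigma|g_1|\le\lambda$ and $\sigma|g_2|\le\lambda$. By (1),
$$\sigma_2(\lambda)\ge\lambda/(4q).$$

Now let an ellipse $\mathcal E\subseteq\mathcal S$ be $\mu$-contractive in probability, where $\mu\ge\lambda$. A boundary point $x$ on the first axis satisfies $\|Ax\|_{\mathcal E}=\lambda(1-\eta)$. Since $\|w\|_{\mathcal E}\ge|w_2|$, the third part of Lemma 1 gives
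$$\sigma_1(\mu)\le3\sqrt{\mu^2-\lambda^2(1-\eta)^2}.$$

At $\mu=\lambda$, the ratio $\sigma_2/\sigma_1$ is therefore unbounded as $\eta\to0$. Theorem 4 also gives $\sigma_k^{\rm cyc}(\lambda)\le330\lambda\sqrt{2\eta}$ for every $k$. Thus the cyclic implication (4) can be arbitrarily more restrictive than contractivity in probability of a hull, although the proof of [1, Theorem 4] treats the two as equivalent.

## 8 Conclusion

For linear systems with symmetric convex state constraints, unconstrained inputs and a fixed contraction slack, adding ellipsoids to a convex hull gives only logarithmic returns in volume radius and Gaussian noise tolerance. The orders obtained are sharp, and no choice of feedback can improve them. The cyclic conditions of [1] have the optimal worst-case order for volume among hulls of $k$ ellipsoids. For additive noise, they stay within an absolute constant of one ellipsoid and one gain. Larger improvements require a different certificate for noise and a different class of sets for volume.

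These results describe growth in $n$ and $k$. They leave room for useful constant-factor gains in small systems, and they do not give logarithmic bounds on the reach of a hull along selected directions. The optimal powers of $\Delta$, asymmetric admissible sets in Theorem 5, and the case excluded in Remark 3 remain open.
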